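# The Price of Silence under Censored Feedback: A Cube-Root Law for Threshold Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Threshold-Activated Cooperative Multi-Armed Bandit (TAC-MAB) of Ledford and Regli, a task pays only when enough agents attempt it together. The threshold that censors feedback also lets an agent signal, by joining a coalition or staying away. We ask how much this is worth to a team that sends no messages. Let $q$ be the largest success probability of a feasible task that needs at least two agents, and let $\Delta$ be the optimality gap. We prove that the worst-case factor by which the best silent policy exceeds the centralized regret $1/\Delta$ is $\min\{q^{-1/3},T^{1/4}\}$, up to factors polynomial in $\log T$ and the number of tasks. The upper bound comes from **S-TAC**, a protocol that signals only when silent play has become expensive. The lower bound holds for every silent policy and rests on a coupling of copies of the agents around a ring. We also show that no policy attains the optimal factor for all $q$ at once.

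## 1 Introduction

A team of robots that cannot use its radios can still act together. If a load needs two carriers, a robot that sees it move learns that a teammate has come. Cooperative tasks therefore carry information between agents, although they do so slowly when success is rare.

Ledford and Regli [2026] model such tasks as a TAC-MAB. They prove logarithmic regret under a central coordinator, and they reduce communication with an event-triggered protocol whose regret they study empirically. Their model contains two substitutes for messages, neither of which their protocols use for that purpose. First, agents on the same task see the same outcome, so they can build common estimates by traveling together. Second, one agent can censor or uncensor another's feedback.

Both substitutes are costly. Traveling together costs about $1/\Delta^2$ to resolve a gap $\Delta$, whereas a coordinator pays about $1/\Delta$. Sending a bit through a task with success probability $q$ takes about $1/q$ rounds. Using the cheaper of the two loses a factor $q^{-1/2}$ when $\Delta=\sqrt q$. We call the smallest achievable worst-case factor the *price of silence*, and we determine it.

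We first introduce **S-TAC** (Silent Threshold-Activated Coordination). When tuned to $q$, it has regret

$$
\widetilde O\left(\min\left\{\sqrt T,\ \frac1{\Delta^2},\ \frac1\Delta+\frac1{\sqrt{q\Delta}}\right\}\right) \tag{1}
$$

(Theorem 4). For $\Delta\gg q$, this is less than the cost of a single bit, because the team rarely needs to send one.

We then prove a lower bound (Theorem 7) showing that the price of silence is $\widetilde\Theta(\min\{q^{-1/3},T^{1/4}\})$ (Theorem 8). Very weak tasks therefore matter. At $q=T^{-3/5}$, one bit takes far more than $\sqrt T$ rounds to send, yet the task lowers the price from $T^{1/4}$ to $T^{1/5}$. Finally, we quantify the cost of not knowing $q$ (Theorem 9).

## 2 Problem Formulation

### 2.1 Agents and Task Types

There are $M\ge2$ agents, $K>M$ tasks, and a known horizon $T$. Task $k$ has an unknown integer threshold $\tau_k\ge1$, an unknown success probability $p_k$, and a known value, normalized so that $v_k\in(0,1]$. Write $\mu_k=p_kv_k$.

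A task is *solo* if $\tau_k=1$, *gated* if $2\le\tau_k\le M$, and *infeasible* if $\tau_k>M$. The *gate strength* of an instance is

$$
q=\max\{p_k: k\text{ is gated}\},
$$

with $q=0$ if no task is gated.

### 2.2 Observations and Silent Policies

In round $t$, each agent chooses a task or idles. Let $c_{k,t}$ be the number of agents on task $k$, and let $X_{k,t}\sim\mathrm{Bernoulli}(p_k)$ be independent across tasks and rounds. Every agent on task $k$ observes the same success indicator $X_{k,t}\mathbf 1\{c_{k,t}\ge\tau_k\}$, and the team earns $v_k$ times this indicator.

In a *silent policy*, an agent's action depends only on the known parameters, its ID, its own past indicators, and a random seed shared before play. Private coins can be treated as part of the seed. Agents are not told how many teammates actually joined them.

### 2.3 Objective and Regret

An allocation $\boldsymbol c\in\mathbb Z_{\ge0}^K$ with $\sum_kc_k\le M$ has value $\mu(\boldsymbol c)=\sum_k\mathbf 1\{c_k\ge\tau_k\}\mu_k$. Let $\mu^\star$ be the largest value, and call $\mu^\star-\mu(\boldsymbol c)$ the gap of $\boldsymbol c$. The regret is

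$$
R(T)=\mathbb E\sum_{t=1}^T\big(\mu^\star-\mu(\boldsymbol c_t)\big).
$$

Let $\Delta\in[0,1]$ be the difference in value between the best and second-best allocations. It is positive exactly when the maximizer is unique, as Ledford and Regli assume. We set $1/0=\infty$.

For a silent policy $\mathcal A$, define

$$
\Pi_q(\mathcal A)=\sup\{\Delta\cdot R(T):\text{instances of gate strength at least }q\},
\qquad
\Pi_q^\star=\inf_{\mathcal A}\Pi_q(\mathcal A).
$$

The quantity $\Pi^\star_q$ is the **price of silence**. Ledford and Regli assume a known bound $p_k\ge p_{\min}$ for feasible tasks. If some task is known to be gated, their assumption gives gate strength at least $p_{\min}$.

Throughout, $L=\lceil10\log(KT)\rceil$. We write $a\lesssim b$, or $a=\widetilde O(b)$, if $a\le(KL)^Cb$ for an absolute constant $C$. With free messages, the analogue of $\Pi_q^\star$ is $\widetilde O(1)$, by the proof of Lemma 2.

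## 3 Silent Coordination

Let $\mathcal G$ be the event that, for every task $k$ and every interval of $\ell$ rounds, the sum $S$ of $X_{k,t}$ over the interval satisfies

$$
|S-\ell p_k|\le\min\{\sqrt{\ell L},\ \ell p_k/2+2L\}.
$$

By the Hoeffding and Bernstein inequalities, $\mathcal G$ fails with probability at most $4KT^2e^{-L}\le1/(MT)$. Its complement thus contributes at most $1$ to the regret. We work on $\mathcal G$ throughout this section and use two consequences.

- **(G1)** If $\ell p_k\ge22L$, every interval of length $\ell$ has $S\ge9L$.
- **(G2)** If some interval of length $\ell$ has $S\ge9L$, then $\ell p_k>4L$, so every interval of length $\ell$ has $S\ge1$.

### 3.1 Signaling through a Threshold

An agent that wants to signal does not know whether its teammates are listening. We need a procedure that remains safe when only some agents take part.

For agents $i\ne j$ and $1\le c<M$, fix a set $C_{ijc}$ of $c$ agents that contains $i$ but not $j$. A *meeting of size $\ell$* is a fixed sequence of slots of $\ell$ rounds each. For every task $k$, it contains:

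- a *plenary* slot, which names all agents;
- for each $(i,j,c)$, a pair of slots, which name $C_{ijc}$ and $C_{ijc}\cup\{j\}$.

An attending agent goes to $k$ when named and idles otherwise. An absent agent repeats one fixed action for the whole meeting. A meeting lasts at most $2KM^3\ell$ rounds.

A task is *loud* if its plenary slot shows at least $9L$ successes. An attendee $i$ *accepts* a loud task if, for every $j\ne i$, there is a $c$ such that slot $C_{ijc}$ shows no success and slot $C_{ijc}\cup\{j\}$ shows at least one. When the meeting ends, an agent that has accepted a task *connects* through the first such task.

**Lemma 1 (Meetings).**

*(a) Either no agent connects, or all agents connect through the same gated task and know its threshold. In the second case, any agent can afterwards send any other a bit in $\ell$ rounds.*

*(b) If all agents attend and none connects, then every loud task is solo and $q<22L/\ell$.*

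*Proof.* By (G2), a slot of a loud task $k$ shows a success exactly when at least $\tau_k$ agents are on $k$. If some agent $j$ is absent, slots $C_{ijc}$ and $C_{ijc}\cup\{j\}$ put the same number of agents on $k$, so nobody accepts.

If all attend, the required pattern occurs exactly when $c=\tau_k-1$. Every agent then accepts precisely the loud gated tasks and learns their thresholds. To send a bit from $j$ to $i$, the agents in $C_{ij,\tau_k-1}$ go to $k$ for $\ell$ rounds, agent $j$ joins them exactly when the bit is $1$, and the rest idle. This proves (a).

For (b), a loud task is feasible and was not accepted, so it is solo. By (G1), every gated task has $\ell p_k<22L$. ∎

**Lemma 2 (Connected Play).** *A team that connects in a meeting of size $\ell$ can play the remaining rounds with regret $\lesssim\ell+\min\{1/\Delta,\sqrt T\}$.*

*Proof.* We use standard phased elimination [Auer and Ortner, 2010], with task–size pairs as base arms, as in Zuo and Joe-Wong [2021]. Initially all allocations survive.

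In stage $e\ge1$, for each pair $(k,c)$ with $c\ge1$ that occurs in a surviving allocation, the team plays the first such allocation for $4^eL$ rounds. Agents are assigned by ID. The first agent on $k$ then sends its success count to everyone. This gives common estimates of all surviving allocations with error at most $M2^{-e}$. The team discards those more than $2M2^{-e}$ below the best estimate.

An optimal allocation always survives, and those played in stage $e$ have gap at most $8M2^{-e}$. Apart from signaling, stage $e$ therefore costs $\lesssim2^e$, and it costs nothing once $8M2^{-e}<\Delta$. It is reached only if $4^{e-1}\le T$. Finally, the team sends $\widetilde O(1)$ bits in total, each costing at most $M\ell$. ∎

### 3.2 A Constructive Silent Strategy

Until they connect, the agents work on separate tasks and look for the $M$ largest *solo values* $w_k=\mu_k\mathbf 1\{\tau_k=1\}$. We use a simplified form of the randomized decision tree and collision-free assignment of Bubeck, Budzinski and Sellke [2021].

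**Random cuts.** A *node* is a pair $(A,B)$ of disjoint sets of selected and undecided tasks. The root is $(\varnothing,[K])$. A leaf has $|A|=M$ and $B=\varnothing$. All other nodes have $|A|<M<|A|+|B|$.

The shared seed consists of independent uniform variables $U_0,\dots,U_{K-1}\in(0,1)$. At a non-leaf node of depth $h$, a vector $x$ defines a cut level and a *margin*:

$$
\lambda(x)=(1-U_h)\min_Bx+U_h\max_Bx,\qquad m(x)=\min_{k\in B}|x_k-\lambda(x)|.
$$

If $m(x)>0$, let $B^+=\{k\in B:x_k>\lambda(x)\}$. The child determined by $x$ is

$$
(A,B^+),\qquad(A\cup B^+,\varnothing),\qquad\text{or}\qquad(A\cup B^+,B\setminus B^+),
$$

according as $|A|+|B^+|$ is greater than, equal to, or less than $M$. Each cut shrinks $B$, so depths are at most $K-1$.

The *true chain* $(A_h,B_h)$ is obtained by cutting with $x=w$ until a leaf or a zero margin is reached. At its non-leaf nodes, write $m_h$ for the margin and $\rho_h=\max_{B_h}w-\min_{B_h}w$ for the range. The ranges are non-increasing in $h$. Tasks in $A_h$ have larger solo values than tasks in $B_h$, which have larger solo values than the rest.

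**Seating.** Sampling is organized in blocks indexed by $(i,k)\in[M]\times[K]$. In block $(i,k)$, order the tasks cyclically starting from $k$. The *menu* of a node consists of $A$ and the first $M-|A|$ tasks of $B$.

At the root, a fixed bijection seats the agents on the menu, with agent $i$ on task $k$. At a child, every agent whose task remains on the menu keeps it, and the others take the new tasks in ID order. Each agent computes its seat along its own path from the root.

**Schedule.** For $s\ge0$, let

$$
\eta_s=(1-1/K)^s,\qquad\varepsilon_s=\frac{\eta_s}{16K},\qquad n_s=\lceil L/\varepsilon_s^2\rceil.
$$

Algorithm 1 reserves time for meetings on a fixed calendar. An agent attends only those that cost about as much as it might lose by staying silent.

> **Algorithm 1: S-TAC (Agent $i$ View)**
>
> **Require:** $K,M,T,\boldsymbol v$, the shared seed, and a warmup cap $H\in[0,\sqrt T]$. On connecting, switch permanently to the procedure of Lemma 2. Stop at round $T$.
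>
> **Warmup.** For $\ell=1,2,4,\dots\le H$:
>
> 1. Attend a meeting of size $\ell$. Let $z_k$ be $v_k$ times the success frequency in the plenary slot of $k$.
> 2. If the $M$ tasks with the largest $z_k$ are loud, and their estimates exceed all others by more than $2\sqrt{L/\ell}$, *commit* to the $i$-th of them for the remaining rounds.
>
> **Main loop.** Start at the root. In phase $s=0,1,\dots$, at node $(A,B)$:
>
> 3. **Sample.** Spend $n_s$ rounds in the assigned seat in each of the $MK$ blocks. For $k\in B$, let $\hat w_k$ be $v_k$ times the success frequency in block $(i,k)$.
> 4. **Budget.** Set $b_i=n_s(\max_B\hat w-\min_B\hat w+2\varepsilon_s)$, or $b_i=0$ at a leaf.
> 5. **Meet.** Meetings of sizes $\ell=1,2,4,\dots\le2n_s$ follow. Attend those with $\ell\le b_i$. During the others, take the seat of block $(1,1)$.
> 6. **Descend.** If the node is not a leaf and $m(\hat w)\ge\eta_s$, move to the child determined by $\hat w$.

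Let $d_i(s)$ be the depth of agent $i$ during phase $s$, and let $h(s)=\min_id_i(s)$.

**Lemma 3 (Alignment).** *In every phase $s$ begun before connection:*

*(a) each agent's path is an initial segment of the true chain;*

*(b) if $s\ge1$, then $d_j(s-1)\le d_i(s)$ for all $i,j$;*

*(c) in each block, the agents occupy $M$ distinct tasks that include $A_{h(s)}$ and lie in $A_{h(s)}\cup B_{h(s)}$, and every estimate satisfies $|\hat w_k-w_k|\le\varepsilon_s$.*

*Proof.* We use induction on $s$. Claims (a) and (b) hold at $s=0$. Suppose they hold at $s$.

Agents descend at most once per phase, so they occupy node $h(s)$ and possibly its child. A task on both menus has the same holder in both seatings. Hence no two agents share a task, and every task of $A_{h(s)}$ is taken. Both menus lie in $A_{h(s)}\cup B_{h(s)}$. If $k$ is undecided for agent $i$, then in block $(i,k)$ it is on every menu along $i$'s path. Agent $i$ therefore samples $k$ alone, and $\mathcal G$ gives (c).

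Replacing $w$ by $\hat w$ changes each difference $x_k-\lambda(x)$ by at most $2\varepsilon_s$. Since $\eta_s>2\varepsilon_s$, an agent that descends moves to the true child. This gives (a) at $s+1$.

For (b) at $s+1$, the only case to check is $d_j(s)=d_i(s)+1$. Put $h=d_i(s)$. Agent $j$ left depth $h$ in a phase $s'<s$, so $m_h\ge\eta_{s'}-2\varepsilon_{s'}$. In phase $s$, agent $i$ therefore estimates a margin of at least $\eta_{s'}-4\varepsilon_{s'}\ge\eta_{s'+1}\ge\eta_s$, and it descends. ∎

**Theorem 4 (Silent TAC-MAB Regret).** *For every $H\in[0,\sqrt T]$ and every instance, S-TAC satisfies*

$$
R(T)\lesssim
\underbrace{\min\Big\{\frac1\Delta,\sqrt T\Big\}}_{\text{connected play}}
+\underbrace{\min\Big\{H,\frac1{\Delta^2}\Big\}}_{\text{warmup}}
+\underbrace{\mathbf 1\{H\Delta^2<200L\}\min\Big\{\frac1{\sqrt{q\Delta}},\sqrt T\Big\}}_{\text{main loop}}.
$$

*Proof.* Lemma 2 gives the first term, provided we charge its additive $\ell$ to the meeting in which the team connects.

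*(i) Warmup.* All agents attend, so they compute the same $z_k$, which is within $\delta=\sqrt{L/\ell}$ of $\mu_k\mathbf 1\{\tau_k\le M\}$. If they commit, the chosen tasks are the $M$ most valuable feasible tasks, and they are solo by Lemma 1(b). The team then has no further regret.

Suppose that $\Delta>0$ and that a warmup meeting of size $\ell\ge100L/\Delta^2$ ends without connection. Then $q<\Delta/4$ and $\delta\le\Delta/10$. The optimal allocation activates no gated task, since dropping one would lose less than $\Delta$. By uniqueness it has no idle or wasted agent, so it consists of $M$ solo tasks.

Dropping or exchanging one of these tasks shows that it has value at least $\Delta$ and exceeds every unselected solo task by at least $\Delta$. It also exceeds every gated task by at least $3\Delta/4>4\delta$. These $M$ tasks are loud by (G1), so the team commits.

Thus every warmup meeting has size at most $\min\{H,200L/\Delta^2\}$, which gives the second term. The main loop is reached only if $H\Delta^2<200L$.

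*(ii) Failed meetings bound the gate strength.* Suppose phase $s$ ends without connection and all agents spent it at depths at most $h$, where node $h$ is not a leaf. By Lemma 3, every budget is at least $n_s\max\{\rho_h,2\varepsilon_s\}\ge1$. All agents attended a meeting of at least half this size, so Lemma 1(b) gives

$$
q<\frac{44L}{n_s\max\{\rho_h,2\varepsilon_s\}}\le22\varepsilon_s. \tag{2}
$$

Consider the first phase $s$, if any, in which an agent descends to a leaf. Since $K\ge3$, (2) gives $q<\eta_s/2$. Each task selected at the leaf has solo value at least the last margin, which is at least $\eta_s-2\varepsilon_s>\eta_s/2$. These tasks are therefore solo and are the $M$ most valuable feasible tasks. Once all agents reach the leaf, they attend no meetings and incur no regret.

*(iii) The cost of one phase.* Call phase $s$ *active* if it begins before connection and node $h(s)$ is not a leaf. Put $x_s=\rho_{h(s)}+\varepsilon_s$ if $\mathcal G$ holds and the phase is active, and $x_s=0$ otherwise. Every active phase satisfies

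$$
q\lesssim\varepsilon_s,\qquad n_sx_s\lesssim1/q. \tag{3}
$$

For $s\ge1$, this follows by applying (2) to phase $s-1$ with $h=h(s)$, which Lemma 3(b) permits. For $s=0$, it holds because $n_0\lesssim1\lesssim\varepsilon_0$.

Take any $M$ tasks that include $A_{h(s)}$ and lie in $A_{h(s)}\cup B_{h(s)}$. Their total solo value is within $M\rho_{h(s)}$ of the best possible, and gated tasks contribute at most $Mq$ to $\mu^\star$. By (3), placing one agent on each gives gap $\lesssim x_s$. There are at least two such allocations, so an active phase also satisfies

$$
\Delta\lesssim x_s. \tag{4}
$$

The phase lasts $\lesssim n_s$ rounds. By Lemma 3(c), the sampling blocks and the meetings that nobody attends cost $\lesssim n_sx_s$. Every budget is at most $4n_sx_s$, so the remaining meetings last $\lesssim n_sx_s$ rounds in total. The whole phase therefore costs $\lesssim n_sx_s$.

*(iv) Averaging over the cuts.* We claim that an active phase has $m_h\le8\eta_s$ for some $h\le h(s)$. Recall that $(1-1/K)^K\ge1/4$. If $s<K$, the claim holds because $8\eta_s\ge2$. If $s\ge K$ and the claim failed, all these margins would exceed $2\eta_{s-K}$. The shallowest agent would then have descended in each of the preceding $K$ phases, which is impossible. Hence

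$$
x_s\le\varepsilon_s+\sum_h\rho_h\mathbf 1\{m_h\le8\eta_s\},
$$

where the sum runs over the non-leaf nodes of the true chain.

Given $U_0,\dots,U_{h-1}$, the cut level at depth $h$ is uniform on an interval of length $\rho_h$. Each summand thus has expectation at most $16K\eta_s$, and $\mathbb Ex_s\lesssim\eta_s$. By (4) and Markov's inequality, $\mathbb P(x_s>0)\lesssim\eta_s/\Delta$. Combining these bounds with (3) gives

$$
\mathbb E[n_sx_s]\lesssim\min\Big\{\frac1{\eta_s},\frac{\eta_s}{q\Delta}\Big\}\le\frac1{\sqrt{q\Delta}}.
$$

A phase $s\ge1$ begins only if $n_{s-1}\le T$. There are $\widetilde O(1)$ such indices, and each has $1/\eta_s\lesssim\sqrt T$. Summing over them gives the third term. ∎

**Choice of warmup.** With $H=0$, S-TAC uses no prior information and has regret $\lesssim\min\{\sqrt T,\,1/\Delta+1/\sqrt{q\Delta}\}$.

If the gate strength is known to be at least $q$, the choice $H=\min\{q^{-2/3},\sqrt T\}$ gives (1). Indeed, the warmup term is at most $H^{3/4}\Delta^{-1/2}\le(q\Delta)^{-1/2}$. The third term appears only when $H\lesssim\Delta^{-2}$. It is then $\lesssim\Delta^{-2}$, because either $\sqrt T=H$ or $(q\Delta)^{-1/2}=H^{3/4}\Delta^{-1/2}$.

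## 4 Limits of Silent Coordination

Bubeck and Budzinski [2020] and Liu and Sellke [2022] showed that non-communicating players must miscoordinate somewhere on a circle of instances. Their proofs use independence between the players' observations. In a TAC-MAB, agents can correlate their observations at adaptively chosen times, and they can also signal. We keep the circle and introduce a coupling that charges for both abilities.

### 4.1 A Ring of Instances

Assume $K\ge M+2$. Fix $q\in[0,1/4]$, $r\in(0,1/6]$, and an integer $1\le T_0\le T$. Set

$$
\beta=\frac1{20000L},\qquad N=\frac\beta{M^2r^2},\qquad n=6M\Big\lceil r\sqrt{T_0/\beta}\Big\rceil,\qquad\theta_j=\frac{2\pi(j+1/2)}n.
$$

Then $T_0/n^2\le N$ and $2n\le300M\sqrt{LT}\le e^L$.

For $j\in\mathbb Z_n$, the instance $I_j^q$ has all values equal to $1$ and the following tasks:

- three solo *ring* tasks $k=1,2,3$, with $p_k(\theta_j)=\frac12-r\cos(\theta_j-2\pi k/3)$;
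- $M-2$ solo *sure* tasks, with success probability $1$;
- one *gate*, with threshold $2$ and success probability $q$, made infeasible if $q=0$;
- infeasible tasks in all remaining positions.

Here $\mu^\star\ge M-1$. An allocation that covers fewer than $M$ solo tasks earns at most $M-2+2/3$, so its gap is at least $1/3$. The optimum covers every solo task except the worst ring task.

Let $\alpha_j$ be the distance from $\theta_j$ to the nearest odd multiple of $\pi/3$. The gap of $I_j^q$ is the difference between the two worst ring tasks, namely $\Delta_j=\sqrt3\,r\sin\alpha_j$. The $\alpha_j$ take each value $(2m+1)\pi/n$, for $0\le m<n/6$, six times. Since $\sin\alpha_j\ge2\alpha_j/\pi$, the average of $1/\Delta_j$ is at most $(2/r)\log n\le2L/r$.

Fix a silent policy $\mathcal A$. Let $R_j^q$ be its regret on $I_j^q$, and let $\bar R^q$ be the average over $j$. We have shown that

$$
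\bar R^q\le\frac{2L}r\,\Pi_q(\mathcal A). \tag{5}
$$

A joint action is *proper for $j$* if it covers $M$ solo tasks and omits a ring task $k$ whose angle $2\pi k/3$ is at circular distance less than $\pi/2$ from $\theta_j$. It is *crowded* if two agents choose the same task. Define the loss

$$
g_j=\begin{cases}0&\text{if the action is proper for }j,\\1/3&\text{if it is crowded},\\r/2&\text{otherwise.}\end{cases}
$$

This loss is at most the gap of the action on $I_j^q$. Only improper actions that cover $M$ solo tasks remain to be checked. They omit a task with mean at least $1/2$, whereas the worst ring task has mean at most $1/2-r/2$.

### 4.2 Coupling the Agents around the Ring

Place $n$ copies of agents on $\mathbb Z_n$. Copy $u$ runs the policy of agent $1+(u\bmod M)$, and all copies use the same seed. *Team $j$* consists of copies $j,\dots,j+M-1$, so it contains each ID once. We evaluate its joint action by $g_j$.

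**Lemma 5 (Parity).** *Whatever actions the copies take, some team $j$ is not proper for $j$.*

*Proof.* Suppose all teams are proper. For $0\le j\le n$, let $\varphi_j\in(2\pi/3)\mathbb Z$ be the angle of the task omitted by team $j$, chosen within $\pi/2$ of the real number $\theta_j$. Then $\varphi_n=\varphi_0+2\pi$ and

$$
|\varphi_{j+1}-\varphi_j|<\pi+2\pi/n<4\pi/3.
$$

Each increment is thus $0$ or $\pm2\pi/3$, and an odd number of increments are nonzero.

Each team defines a bijection from the $M$ IDs and a symbol "omitted" to the $M+1$ solo tasks. Consecutive teams agree on $M-1$ IDs. The bijection is therefore unchanged at a zero increment and changes by a transposition at a nonzero one. An odd number of transpositions cannot return it to its starting value. ∎

We now generate observations for the copies. In each round, *link* two copies if they lie in a common team and choose the same ring task. A *cluster* is a connected component of copies on a ring task, possibly a singleton.

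Each cluster on task $k$ receives one fresh $\mathrm{Bernoulli}(p_k(\theta_u))$ sample, where $u$ is its member of smallest index. All its members observe that sample. Copies on sure tasks observe $1$, and all others observe $0$. Call the resulting law $Q$. It does not depend on $q$.

Let $\mathcal F_t$ be generated by the seed and the first $t$ rounds. Actions in round $t$ are $\mathcal F_{t-1}$-measurable. Let $\kappa_t$ be the fraction of teams that are crowded in round $t$. Let $\sigma$ be the first round $t$ with $\sum_{t'\le t}\kappa_{t'}^2>N$, capped at $T_0$. Finally, put

$$
\Gamma_j=\sum_{t\le\sigma}g_j(t),\qquad\bar\Gamma=\frac1n\sum_j\Gamma_j.
$$

Every run satisfies at least one of

$$
\bar\Gamma\ge\frac{T_0r}{2n}
\qquad\text{and}\qquad
\frac1{n^2}\sum_{j,j'}\min\{\Gamma_j,\Gamma_{j'}\}\ge\frac N3. \tag{6}
$$

If $\sigma=T_0$, the first follows from Lemma 5. Otherwise $\sum_{t\le\sigma}\kappa_t^2>N$. The second then follows because $\kappa_t^2$ is the fraction of ordered pairs of teams that are both crowded in round $t$.

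**Lemma 6 (Transfer).** *There is an event $E$ with $Q(E)\ge1/2$ such that, for all $j$ and all $q\in[0,1/4]$,*

$$
\mathbb E_Q\Big[\mathbf 1_E\min\Big\{\Gamma_j,\frac1{3q}\Big\}\Big]\le9R_j^q.
$$

*Proof.* *(i) A reference law.* Define $Q_j$ by making two changes to $Q$. Clusters that meet team $j$ use the parameter $\theta_j$. If at least two members of team $j$ choose the gate, they observe a common $\mathrm{Bernoulli}(q)$ sample.

Members of team $j$ on the same ring task are in one cluster, and members on different ring tasks are in different clusters. Under $Q_j$, team $j$ therefore has exactly the law of $\mathcal A$ on $I_j^q$.

Let $W_j(t)$ count the crowded rounds of team $j$ through round $t$. Let $Z_j(t)$ be the cumulative log-likelihood ratio of $Q$ to $Q_j$ for the cluster samples. Then

$$
\frac{dQ}{dQ_j}\Big|_{\mathcal F_t}\le e^{Z_j(t)}(1-q)^{-W_j(t)}. \tag{7}
$$

*(ii) Clusters are short.* Every link lies in a crowded team. A shortest path of links uses at most one link from each team, since two would allow a shortcut. A cluster that meets team $j$ in round $t$ thus lies within circular distance $M(1+n\kappa_t)$ of $j$. Its success probabilities under $Q$ and $Q_j$ differ by at most

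$$
\delta_t=2\pi Mr(1/n+\kappa_t).
$$

By the definition of $\sigma$,

$$
\sum_{t<\sigma}\delta_t^2\le80M^2r^2\,(T_0/n^2+N)\le160\beta.
$$

*(iii) Likelihood ratios stay bounded.* All ring probabilities lie in $[1/3,2/3]$. The log-likelihood ratio of one cluster sample is therefore at most $3\delta_t$ in absolute value, and its conditional mean under $Q$ is at most $9\delta_t^2/2$. At most three clusters meet team $j$. For $\lambda\ge1$, Hoeffding's lemma shows that

$$
\exp\Big(\lambda Z_j(t)-27\lambda^2\sum_{t'\le t}\delta_{t'}^2\Big)
$$

is a $Q$-supermartingale. Its maximal inequality, with $\lambda=2L$, gives

$$
Q\Big(\max_{t<\sigma}Z_j(t)>1\Big)\le\exp(-\lambda+4320\beta\lambda^2)\le e^{-L}\le\frac1{2n}.
$$

Let $E$ be the event that $Z_j(t)\le1$ for all $j$ and all $t<\sigma$. Then $Q(E)\ge1/2$.

*(iv) Change of measure.* Each crowded round contributes $1/3$ to $\Gamma_j$, so

$$
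\min\Big\{\Gamma_j,\frac1{3q}\Big\}\le\sum_{t\le\sigma}g_j(t)\,\mathbf 1\{qW_j(t-1)\le1\}.
$$

Suppose that $E$ holds, $t\le\sigma$, and $qW_j(t-1)\le1$. Then (7) bounds the density on $\mathcal F_{t-1}$ by $e(4/3)^4<9$. Since $g_j(t)$ is $\mathcal F_{t-1}$-measurable, the contribution of round $t$ on $E$ has $Q$-expectation at most $9\,\mathbb E_{Q_j}g_j(t)$. Summing over $t\le T_0$ proves the lemma. ∎

**Theorem 7 (Silent Regret Lower Bound).** *Let $K\ge M+2$, $q\in[0,1/4]$, and $\frac16\max\{q,T^{-1/2}\}\le r\le\frac16$. Take $T_0=\min\{T,\lfloor1/(qr)\rfloor\}$. For an absolute constant $c>0$, every silent policy satisfies*

$$
\bar R^q\ge\frac c{M^2L}\min\Big\{\frac1{r^2},\ \frac1{\sqrt{qr}},\ \sqrt T\Big\}.
$$

*This holds even if the policy knows $q$, $r$, and all thresholds.*

*Proof.* By (6), $\sum_j\Gamma_j\ge\min\{T_0r/2,\ nN/3\}$. Since $1/q\ge T_0r$,

$$
\sum_j\min\Big\{\Gamma_j,\frac1{3q}\Big\}\ge\min\Big\{\sum_j\Gamma_j,\frac1{3q}\Big\}\ge\frac13\min\{T_0r,nN\}.
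$$

Lemma 6 now gives $\bar R^q\ge\frac1{54}\min\{T_0r/n,\ N\}$.

We have $T_0\ge\min\{T,1/(2qr)\}$, and so $r^2T_0\ge1/36\ge\beta$. Whenever $r^2T_0\ge\beta$, the definition of $n$ gives

$$
\frac{T_0r}n\ge\frac{\sqrt{\beta T_0}}{12M}. \tag{8}
$$

Substituting the values of $\beta$, $N$ and $T_0$ completes the proof. ∎

## 5 The Price of Silence

We now combine the two bounds.

**Theorem 8 (Cube-Root Law).** *For $M\ge2$, $K\ge M+2$, and $q\in[0,1/4]$,*

$$
\frac c{M^2L^2}\min\{q^{-1/3},T^{1/4}\}\ \le\ \Pi_q^\star\ \lesssim\ \min\{q^{-1/3},T^{1/4}\},
$$

*where $c>0$ is an absolute constant.*

*Proof.* Put $a=\max\{q^{1/3},T^{-1/4}\}$. Multiply the bound of Theorem 4 by $\Delta$, noting that its third term requires $\Delta\lesssim H^{-1/2}$. For $1\le H\le\sqrt T$, this gives

$$
\Pi_q(\text{S-TAC})\lesssim\sqrt H+\min\big\{q^{-1/2}H^{-1/4},\ \sqrt{T/H}\big\}. \tag{9}
$$

At $H=a^{-2}$, the right side is at most $2/a$.

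For the lower bound, apply Theorem 7 with $r=a/6$. Each term in its minimum is at least $a^{-2}$, and (5) gives the claim. ∎

In the lower-bound instances, every feasible task has $p_k\ge q$, and $p_k\ge1/3$ when $q=0$. The lower bound therefore also holds under the identifiability condition of Ledford and Regli.

**The cost of an unknown gate strength.** The optimal warmup depends on $q$. The next result shows that some such dependence is unavoidable. Recall that $\Pi_0$ is the worst case over all instances.

**Theorem 9 (Adaptation).** *Let $K\ge M+2$ and $q\in(0,1/4]$. Every silent policy satisfies*

$$
\Pi_0(\mathcal A)\,\Pi_q(\mathcal A)\gtrsim\min\{\sqrt T,\ 1/q\}.
$$

*For $T^{-3/4}\le q\le T^{-1/2}$, this trade-off is tight. For each $H\in[q^{-2/3},\sqrt T]$, S-TAC has $\Pi_q\lesssim\sqrt H$ and $\Pi_0\lesssim\sqrt{T/H}$.*

*Proof.* The statement about S-TAC follows from (9). For the lower bound, Theorem 8 gives $\Pi_0,\Pi_q\gtrsim1$. Take

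$$
T_0=T,\qquad r=\frac{2000ML(1+\Pi_0)}{\sqrt{\beta T}}.
$$

If $r>1/6$, then $\Pi_0\gtrsim\sqrt T$ and we are done. Otherwise $r^2T\ge\beta$, and (5) and (8) give

$$
36\bar R^0<\frac{\sqrt{\beta T}}{24M}\le\min\Big\{\frac{Tr}{2n},\sqrt T\Big\}.
$$

Lemma 6 at gate strength zero gives $\mathbb E_Q[\mathbf 1_E\bar\Gamma]\le9\bar R^0$. Hence, with $Q$-probability at least $1/4$, both $E$ and $\bar\Gamma\le36\bar R^0$ hold. On this event the first alternative in (6) fails, so the second holds.

For $x,y\ge0$ we have $\min\{x,y\}\le\min\{x,1/(3q)\}(1+3qy)$. Applying this to each pair $(\Gamma_j,\Gamma_{j'})$ gives, on the same event,

$$
\frac N3\le(1+3q\sqrt T)\cdot\frac1n\sum_j\min\Big\{\Gamma_j,\frac1{3q}\Big\}.
$$

Lemma 6 at gate strength $q$ yields $\bar R^q\ge N/(108(1+3q\sqrt T))$. By (5),

$$
\Pi_q\gtrsim\frac1{r(1+q\sqrt T)}\gtrsim\frac{\min\{\sqrt T,1/q\}}{\Pi_0}.\qquad∎
$$

For example, at $q=T^{-1/2}$, a policy with the optimal price $T^{1/6}$ has $\Pi_0\gtrsim T^{1/3}$. The best attainable value of $\Pi_0$ is $T^{1/4}$.

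**Limitations.** We have not optimized the polynomial dependence on $K$ and $\log T$, and the procedure of Lemma 2 enumerates allocations. The price is a worst case over gaps, so we do not claim that (1) is optimal on each instance. We do not determine the adaptation trade-off for $q>T^{-1/2}$. Finally, the lower bounds assume that agents observe only success indicators. Reading the exact size of an evenly split reward would reveal the coalition size and provide a further channel.

## 6 Related Work

**Threshold and Censored Bandits.** Verma et al. [2019] study centralized allocation under unknown thresholds. Ledford and Regli introduce a cooperative version with free communication [2025], and later the TAC-MAB model and its event-triggered protocol [2026]. The later paper bounds the number of synchronization events but leaves decentralized regret guarantees open.

**Signaling through Collisions.** Boursier and Perchet [2019] use deliberate collisions as messages. Without collision sensing, their bounds and those of Lugosi and Mehrabian [2018] and Shi et al. [2020] include an additive term inverse in an arm's mean. Huang et al. [2022] remove that term when collisions yield zero reward, and Pacchiano et al. [2023] treat an unknown collision reward. Gan [2026] obtains square-root regret by signaling in the adversarial setting.

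Our meetings borrow from Huang et al. the doubling search with a simultaneous exit. Aligning privately triggered events on a geometric schedule appears in Pacchiano et al. In those two papers, the best arm can carry signals, and the price is $\widetilde O(1)$. In a TAC-MAB, the valuable tasks may all be solo, while the only task that carries signals almost never pays.

**Bandits without Communication.** Bubeck and Budzinski [2020] and Bubeck et al. [2021] obtain $\widetilde O(\sqrt T)$ regret without collisions. The random decision boundaries, the tree of selected and undecided arms, and the seating rule in Section 3.2 come from their work. Liu and Sellke [2022] characterize the gap-dependent trade-offs when colliding players see independent samples. In our terms, their results give price $\widetilde\Theta(\sqrt T)$. Theorem 8 shows that shared outcomes alone reduce this to $\widetilde\Theta(T^{1/4})$.

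The circle of instances and its topological obstruction are due to Bubeck and Budzinski and to Liu and Sellke. Lemma 5 is an $M$-agent form of that obstruction, proved by the classical sliding-puzzle parity argument.

**Online and Distributed Algorithms.** The budget rule follows the rent-or-buy principle [Karlin et al., 1988]. Running copies of processes around a cycle is a classical technique for proving impossibility results [Fischer et al., 1986].

**Our Contributions.** To our knowledge, the rate $1/\sqrt{q\Delta}$, the cube-root law, and the adaptation trade-off are new. The upper bound makes attendance a private decision while ensuring that the whole team connects or nobody does. The lower bound uses the cluster coupling to extend the topological obstruction to policies that adaptively share samples and signal.

## 7 Conclusion

A coalition threshold hides feedback, but it also gives a silent team a way to signal. We showed that a gated task with success probability $q$ sets the price of silence at $\widetilde\Theta(\min\{q^{-1/3},T^{1/4}\})$. S-TAC attains this price by sampling jointly to resolve large gaps and signaling only when separate play becomes costly. The sharp dependence on $K$ and $M$, and the adaptation trade-off for $q>T^{-1/2}$, remain open.
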